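\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\X}{\mathbf X}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ws}{W^{\mathrm{small}}}
\newcommand{\Wl}{W^{\mathrm{large}}}
\newcommand{\sG}{\mathsf G}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\mesh}{mesh}

\begin{document}
\title{Inconsistency of Finely Tuned SafeBayes for Misspecified Linear Models, and a Bounded Example on Which Coarse Grids Fail Too}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gr\"unwald and van Ommen used SafeBayes, a method for choosing the learning rate of a generalized posterior, to repair Bayesian linear regression on heteroskedastic data. We prove that the repair can fail on their own example. With their data and priors, infinitely many covariates, and the SafeBayes criterion minimized over an interval of learning rates, the selected posterior almost surely overfits at infinitely many sample sizes. For the randomized version of the method, the number of such sizes in $[N,2N]$ is of exact order $N/\log^2N$. Thus its average excess risk is of order $1/\log^2N$, whereas a small fixed learning rate achieves $O((\log N)/N)$. A fixed finite grid of learning rates protects this version here, but not in general. We construct a countable model with bounded density ratios on which standard Bayes is consistent, while randomized SafeBayes, with any grid in $(0,1]$ containing $1/2$, is inconsistent even in probability. This refutes the conjecture that Ces\`aro averaging can be removed from the convergence theorem for SafeBayes.
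\end{abstract}

\section{Introduction}

\paragraph{The Problem}
\citet{GO17} gave a simple regression problem on which Bayesian model averaging breaks down. Half of the observations follow a linear model with Gaussian noise. The other half are `easy': they sit at the origin and have no noise. A Bayesian who assumes constant noise variance then selects far too many covariates. Their remedy is to raise the likelihood to a power $\eta$, the \emph{learning rate}, and to let the \emph{SafeBayes} algorithm of \citet{G12} choose the $\eta$ with the smallest cumulative sequential prediction loss. In simulations this works very well.

The available convergence theorem does not cover these simulations, for two reasons. It requires bounded density ratios. It also concerns the \emph{Ces\`aro average} of the posteriors after $1,\dots,n$ observations, while in practice one uses the last posterior. \citet[Section 4.3]{GO17} conjecture that both restrictions are due only to the method of proof.\footnote{Section numbers refer to the long version, arXiv:1412.3730.} We show that the averaging cannot be dropped, either in their example or under bounded density ratios.

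\paragraph{SafeBayes Can Fail on the Original Example}
We take the data and priors of their main experiment and allow models of all orders. The SafeBayes criterion is summed from the point where its terms are finite. If it is minimized over an interval $[\eta_0,1]$ with $\eta_0<1/2$, then almost surely every long interval $[N,2N]$ contains at least $cN/\log^2N$ sample sizes at which the selected posterior nearly interpolates the data and has excess square-risk bounded away from zero (Theorem~\ref{thm:linear}). This holds for both the randomized ($R$-log) and the in-model ($I$-log) version, and for the former we prove a matching upper bound. Infinitely many failures occur already for nested grids of mesh $o(1/\log n)$. In contrast, every fixed $\eta\le1/2$ is consistent. A good learning rate exists, and the fault lies in the selection.

\paragraph{The Easy Points Also Mislead the Selection}
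At each sample size there is a critical learning rate above which the posterior overfits. It moves like a random walk with a slight downward drift. A short run of easy points can push it below values of $\eta$ that have so far behaved well. These values now overfit, but the only data on which their overfitted posteriors have been tested are easy points, which they predict extremely well. So SafeBayes prefers them.

\paragraph{Coarse Grids and Bounded Ratios Do Not Suffice}
On that example, the $R$-version is consistent if it searches a fixed finite grid with a small enough point. Our second example shows that this is no general protection (Theorem~\ref{thm:bounded}). The model is countable, its density ratios are bounded, and the optimal distribution has prior mass at least $1/2$. Standard Bayes is consistent. Yet along a deterministic sequence of sample sizes, $R$-SafeBayes almost surely puts nearly all its mass on bad distributions, for every search set in $(0,1]$ that contains $1/2$. The number of bad sample sizes up to $N$ can be nearly $\sqrt N$, and for the usual growing dyadic grid this exponent is optimal.

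\subsection{Overview of this Paper}
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:main} and~\ref{sec:second} state the two results, and Section~\ref{sec:explained} explains them informally. Section~\ref{sec:discussion} discusses their scope and related work. The proofs are in the appendices.

\section{Preliminaries: Setting, Generalized Posterior, SafeBayes}\label{sec:prelim}

\subsection{The General Setting}
The data $Z_i=(X_i,Y_i)$ are i.i.d.\ from $P^*$. The model consists of conditional densities $f_\theta$, $\theta\in\Theta$, with log-loss $\ell_\theta(x,y)=-\log f_\theta(y\mid x)$. The \emph{optimal} parameter $\tilde\theta$ minimizes $\E\,\ell_\theta(Z)$. The \emph{excess log-risk} of $\theta$ is $\E[\ell_\theta(Z)-\ell_{\tilde\theta}(Z)]$, and $\Theta_\delta$ is the set on which it is at least $\delta$. For a prior $\Pi$ and $\eta>0$, the generalized posterior is
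\[
\Pi(d\theta\mid Z^n,\eta)=\frac{e^{-\eta\sum_{i\le n}\ell_\theta(Z_i)}\,\Pi(d\theta)}{W_n},
\qquad W_n=\int e^{-\eta\sum_{i\le n}\ell_\theta(Z_i)}\,\Pi(d\theta).
\]
For predicting $Z_{i+1}$, SafeBayes charges the learning rate $\eta$ the loss
\[
r_i(\eta)=\E_{\theta\sim\Pi\mid Z^i,\eta}\,\ell_\theta(Z_{i+1})\quad(R\text{-version}),
\qquad
r_i(\eta)=\ell_{\bar\theta_{i,\eta}}(Z_{i+1})\quad(I\text{-version}),
\]
where $\bar\theta_{i,\eta}$ is the posterior mean. It selects any minimizer $\hat\eta_n$, over a \emph{search set} $H_n$, of
\begin{equation}\label{eq:S}
S_n(\eta)=\sum_{i=i_0}^{n-1}r_i(\eta),
\end{equation}
and reports $\Pi(\cdot\mid Z^n,\hat\eta_n)$. Under bounded density ratios we take $i_0=0$. We write $\tilde S_n=\sum_{i\le n}\ell_{\tilde\theta}(Z_i)$.

\subsection{A Special Case: The Linear Model with Easy Points}\label{sec:linear}

\paragraph{The Truth}
Fix $q\in(0,1)$, $\sigma_0^2>0$, $\tilde p\ge0$ and $\beta^*\in\mathbb R^{\tilde p}$, with $\beta^*_{\tilde p}\ne0$ if $\tilde p\geq1$. With probability $q$, observation $i$ is \emph{hard}: $X_{i1},X_{i2},\dots$ are independent $N(0,1)$, and $Y_i=\sum_{j=1}^{\tilde p}\beta^*_jX_{ij}+\epsilon_i$ with independent $\epsilon_i\sim N(0,\sigma_0^2)$. Otherwise it is \emph{easy}: $X_{ij}=0$ for all $j\ge1$, and $Y_i=\epsilon_i=0$. In both cases $X_{i0}=1$.

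\paragraph{The Model and the Priors}
The model of order $p$ says that $Y\mid X\sim N(\sum_{j=0}^p\beta_jX_j,\sigma^2)$. All orders $p\ge0$ are allowed. The prior is
\[
\pi(p)\propto\frac1{(p+2)\log^2(p+2)},\qquad
\sigma^2\sim\text{Inv-gamma}(a_0,b_0),\qquad
\beta\mid\sigma^2,p\sim N(0,\sigma^2I_{p+1}),
\]
with $a_0\ge1$ and $b_0>0$. The main experiment of \citet[Section 5.1]{GO17} has $q=1/2$, $\sigma_0^2=1/20$, $\beta^*=(0.1,0.1,0.1,0.1)$, $a_0=1$ and $b_0=1/40$.

We pad coefficient vectors with zeros. The optimal parameters are $\tilde\beta=(0,\beta^*)$ and $\tilde\sigma^2=q\sigma_0^2$, and $\tilde\beta$ gives the true regression function. If $\bar\beta$ is the mean of $\beta$ under $\Pi(\cdot\mid Z^n,\eta)$, then the \emph{excess square-risk} of the posterior regression function is
\begin{equation}\label{eq:risk}
\cE_n(\eta)=\bar\beta_0^2+q\sum_{j\ge1}(\bar\beta_j-\tilde\beta_j)^2 .
\end{equation}

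\subsection{Instantiating SafeBayes to the Linear Model}
Let $\X$ be the $n\times(p+1)$ design matrix. Suppressing $\eta$ from the notation, put
\begin{gather*}
\Sigma_{n,p}=(I+\eta\X^T\X)^{-1},\qquad D_{n,p}=\det\Sigma_{n,p}^{-1},\qquad \bar\beta_{n,p}=\eta\Sigma_{n,p}\X^TY^n,\\
a_n=a_0+\frac{\eta n}2,\qquad b_{n,p}=b_0+\frac12\min_\beta\bigl\{\eta\|Y^n-\X\beta\|^2+\|\beta\|^2\bigr\}.
\end{gather*}
The minimum is attained at $\bar\beta_{n,p}$. Given $p$, the posterior has $\sigma^2\sim\text{Inv-gamma}(a_n,b_{n,p})$ and $\beta\mid\sigma^2\sim N(\bar\beta_{n,p},\sigma^2\Sigma_{n,p})$. Order $p$ has posterior probability $w_{n,p}/W_n$, where
\begin{equation}\label{eq:w}
w_{n,p}=\pi(p)\,\frac{b_0^{a_0}\,\Gamma(a_n)}{(2\pi)^{\eta n/2}\,\Gamma(a_0)}\;D_{n,p}^{-1/2}\,b_{n,p}^{-a_n}.
\end{equation}
Let $x$ be the row vector of the first $p+1$ coordinates of $X_{n+1}$. Write $e=Y_{n+1}-x\bar\beta_{n,p}$, $\lambda=x\Sigma_{n,p}x^T$, $a=a_n$ and $b=b_{n,p}$. Conditionally on order $p$, the $R$-loss $R_{n,p}$ and the mix loss $\mu_{n,p}=-\eta^{-1}\log(w_{n+1,p}/w_{n,p})$ are
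\begin{align}
R_{n,p}&=\frac12\log(2\pi b)-\frac{\psi(a)}2+\frac\lambda2+\frac{ae^2}{2b},\label{eq:R}\\
\mu_{n,p}&=\frac12\log(2\pi b)-\frac1\eta\log\frac{\Gamma(a+\eta/2)}{\Gamma(a)}+\frac{\log(1+\eta\lambda)}{2\eta}
+\frac{a+\eta/2}{\eta}\log\Bigl(1+\frac{\eta e^2}{2b(1+\eta\lambda)}\Bigr),\label{eq:mu}
\end{align}
where $\psi$ is the digamma function \citep[Section 4.2 and Appendix D]{GO17}. The $R$-log version of SafeBayes averages $R_{n,p}$ over the posterior of $p$. The $I$-log version plugs in the overall posterior means of $\beta$ and $\sigma^2$.

Because $\pi(p)$ has heavy tails, the $R$-loss on each of the first two hard points is infinite for every $\eta$. To keep the criterion meaningful, we let $i_0$ in \eqref{eq:S} be the index of the second hard point. All remaining terms are finite and continuous in $\eta$ (Appendix~\ref{app:lemmas}). Any later start that does not depend on $n$ gives the same results.

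\section{Main Result: The Heteroskedastic Linear Model}\label{sec:main}

Fix $0<\eta_0<q$. In this section the $H_n$ are nonrandom compact subsets of $[\eta_0,1]$ that contain $\eta_0$. We write $\mesh(H_n)$ for the length of the longest open subinterval of $[\eta_0,1]$ that misses $H_n$.

\begin{theorem}\label{thm:linear}
In the setting of Section~\ref{sec:linear} there is a $\delta>0$ with the following properties. Call $n$ a \emph{failure} if
\[
\Pi(p>qn\mid Z^n,\hat\eta_n)\ge1-1/n\qquad\text{and}\qquad\cE_n(\hat\eta_n)\ge\delta .
\]
Each statement below holds with probability one, with nonrandom constants.
\begin{enumerate}
\item[(a)] If $\mesh(H_n)=O(1/n)$, in particular if $H_n=[\eta_0,1]$, then for both $R$-log- and $I$-log-SafeBayes and all large $N$, the interval $[N,2N]$ contains at least $cN/\log^2N$ failures, where $c>0$.
\item[(b)] If $H_1\subseteq H_2\subseteq\cdots$ and $\mesh(H_n)=o(1/\log n)$, then both versions have infinitely many failures.
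\item[(c)] For $R$-log-SafeBayes and any $(H_n)$, we have $\cE_n(\hat\eta_n)=O(1)$, and $\cE_n(\hat\eta_n)=O(n^{-1/2})$ for all but $O(N/\log^2N)$ of the $n\in[N,2N]$. Hence, under the condition of (a),
\[
\frac1N\sum_{n=N}^{2N}\cE_n(\hat\eta_n)\asymp\frac1{\log^2N}.
\]
\item[(d)] For fixed $\eta\in[\eta_0,q]$ we have $\cE_n(\eta)=O((\log n)/n)$. The same bound holds for $R$-log-SafeBayes if $H_n$ is a fixed finite set.
\end{enumerate}
\end{theorem}

\paragraph{Conclusion 1: minimizing the criterion accurately destroys almost sure consistency}
The grid in the SafeBayes algorithm was introduced to save computation. By parts (b) and (d), on this example it is also the reason why the $R$-version converges almost surely. Nested equally spaced grids with slightly more than $\log n$ points are already too fine.

\paragraph{Conclusion 2: the failures are rare, but they determine the rate}
For the $R$-version the failures have density zero. Under exact minimization they are still frequent enough to turn a nearly parametric rate into a logarithmic one.

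\section{Second Result: Bounded Density Ratios}\label{sec:second}

We now turn to the setting of the convergence theorem of \citet{G12}. There $f_\theta/f_{\theta'}\le v$ for a constant $v$ and all $\theta,\theta'$, and the prior has enough mass near $\tilde\theta$. The theorem says that $n^{-1}\sum_{i\le n}\Pi(\cdot\mid Z^i,\hat\eta_n)$ concentrates on distributions of nearly optimal log-risk. The last term of this average need not do so.

\begin{theorem}\label{thm:bounded}
Let $\omega$ be a positive function with $\omega(N)\to\infty$. There are a distribution $P^*$, a countable model with bounded density ratios and a unique optimal $\tilde\theta$, a prior with $\Pi(\{\tilde\theta\})\ge1/2$, a constant $\delta>0$ and a nonrandom set $\mathcal N$ of sample sizes, with
\[
|\mathcal N\cap[N,2N]|\ge\sqrt N/\omega(N)\quad\text{for infinitely many }N,
\]
such that the following hold with probability one.
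\begin{enumerate}
\item[(a)] Standard Bayes is consistent: $\Pi(\Theta_\varepsilon\mid Z^n,1)\to0$ for every $\varepsilon>0$.
\item[(b)] For all large $n\in\mathcal N$, every $\eta\in(0,1]$ whose cumulative $R$-loss satisfies $S_n(\eta)\le S_n(1/2)$ has $\Pi(\Theta_\delta\mid Z^n,\eta)\ge1-1/n$.
\end{enumerate}
In particular, $R$-SafeBayes is inconsistent in probability whenever $1/2\in H_n\subseteq(0,1]$ for all $n$.
\end{theorem}

The theorem covers exact minimization, dyadic grids of any depth, and the grids in the main experiments of \citet{GO17}. For growing dyadic grids, a short standard argument shows that the size of $\mathcal N$ is close to the largest possible.

\begin{proposition}\label{prop:upper}
Suppose that the density ratios are bounded and that $\Pi(\{\tilde\theta\})>0$. Let $H_n=\{2^{-j}:0\le j\le\kappa_n\}$, where $\frac12\log_2n\le\kappa_n=O(\log n)$. Let $\rho_n(\eta)$ be the expected excess log-risk of a draw from $\Pi(\cdot\mid Z^n,\eta)$. Then $R$-SafeBayes satisfies $\E\sum_{n\le N}\rho_n(\hat\eta_n)=O(\sqrt N\log N)$.
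\end{proposition}

\section{The Behavior of SafeBayes Explained}\label{sec:explained}

This section is informal, and the proofs do not depend on it.

\subsection{Explanation I: The Critical Learning Rate Drifts}
Suppose that $m$ of the $n$ points are hard. A model with somewhat more than $m$ covariates fits them almost exactly and estimates $\sigma^2$ to be of order $1/n$. Relative to the optimal model it gains about $(\eta n/2)\log n$ in tempered log-likelihood, and it pays a complexity penalty of about $(m/2)\log n$. The log posterior odds of overfitting are therefore
\[
F_n(\eta)\approx\frac{\eta n-m}2\log n-\frac{c_*n}2
\]
for $\eta$ near $q$, with a constant $c_*$. The sign of $c_*$ is decisive, and it is positive for all values of the parameters. So the critical learning rate is about $m/n+c_*/\log n$, and it approaches $q$ \emph{from above}. Between times $N$ and $2N$ it falls by order $1/\log^2N$, in steps of order $1/N$. It therefore reaches a new minimum about $N/\log^2N$ times.

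\subsection{Explanation II: Overfitting Is Rewarded before It Is Penalized}
An overfitted posterior has $R$-loss of order $n$ on a hard point, so a learning rate that has overfitted for some time is rejected. On an easy point, however, it \emph{gains} $\frac12\log n$. The learning rates that have not yet overfitted all have the same cumulative loss up to $O(\log n)$. Hence a bounded number of easy points, arriving just after a new minimum, makes an overfitting learning rate the leader. Such a run has constant probability.

\subsection{Explanation III: A Lead Takes Time to Lose}
Theorem~\ref{thm:bounded} uses a different mechanism. We give the learning rates near $1/2$ a lead of order $\sqrt N$, by attracting the posteriors of the others to \emph{decoys} with excess risk about $N^{-1/2}$. The decoys do not harm the consistency of Bayes. At time $N$, a class of bad distributions takes over for all $\eta$ near $1/2$. Each observation then removes only a bounded part of the lead, so SafeBayes stays with these learning rates for nearly $\sqrt N$ steps.

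\section{Discussion, Open Problems and Conclusion}\label{sec:discussion}

The SafeBayes criterion measures how well a learning rate has predicted on average in the past. This controls the averaged posterior, but our examples show that it does not control the current one. We do not dispute the simulations of \citet{GO17}, which use finitely many covariates and a fixed grid. Our results are asymptotic, and the constant $c$ in Theorem~\ref{thm:linear}(a) is very small. That theorem refutes almost sure consistency and bounds the rate from below; it does not refute consistency in probability. Theorem~\ref{thm:bounded} does, but only for the $R$-version and for an artificial model.

\subsection{Related Work I: Guarantees for Tempered Posteriors}
The closest positive result is that of \citet{G12}, discussed above. Convergence theorems for learning rates chosen in advance are given by \citet{BPY19}, \citet{GM20}, \citet{HKMG20} and \citet{M26}. \citet{RAR26} allow data-dependent learning rates in regular parametric models. \citet{WM23} compare selection rules, including SafeBayes, by the coverage of credible sets. The supplement of \citet{GO17} discusses problems that generalized Bayes and SafeBayes do not solve. We know of no earlier proof that SafeBayes can be inconsistent when a consistent learning rate lies in its search set.

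\subsection{Related Work II: Counterexamples and Techniques}
The distribution in Theorem~\ref{thm:linear} is due to \citet{GO17}, who also observed a sharp change near $\eta=1/2$ numerically. \citet{GL07} proved that standard Bayes can be inconsistent under misspecification, using many bad hypotheses of which some fit the sample by chance. Our second construction uses this idea, in the form of densities that oscillate on fine partitions, as in Barron's example \citep{BSW99}. The comparison between the $R$-loss and the mix loss comes from \citet{G12} and \citet{REGK14}. That cumulative loss reacts late to a change of the best predictor is the catch-up phenomenon of \citet{EGR12}; for positive results on forward validation of stable estimators, see \citet{L25}. The Gaussian calculations in Lemma~\ref{lem:weights} are familiar from work on minimum-norm interpolation \citep{HMRT22}.

\subsection{Future Work and Open Problems}
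\begin{enumerate}
\item Does the upper bound of Theorem~\ref{thm:linear}(c) hold for $I$-log-SafeBayes?
\item Under bounded density ratios, with positive prior mass on $\tilde\theta$, can exact minimization over $(0,1]$ fail at a positive fraction of all sample sizes? The proof of Proposition~\ref{prop:upper} needs a small grid.
\end{enumerate}

\appendix

\section{The Linear Model (proof of Theorem~\ref{thm:linear})}

\subsection{Four Lemmas}
\emph{Eventually} means: with probability one, for all large $n$, simultaneously for all $\eta\in[\eta_0,1]$. The constants $c,C>0$ and those in $O(\cdot)$ are nonrandom, do not depend on $n$, $p$ or $\eta$, and may change from line to line. Let $m$ be the number of hard points among $Z_1,\dots,Z_n$.

Lemma~\ref{lem:weights} supplies constants $p_1\ge\tilde p$ and $1<\gamma_0<2<\gamma_1$. Call an order $p$ \emph{small} if $\tilde p\le p\le p_1$ and \emph{large} if $p\ge\gamma_0m$. Let $\Ws_n$ and $\Wl_n$ be the corresponding sums of the $w_{n,p}$, and put
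\[
F_n(\eta)=\log(\Wl_n/\Ws_n).
\]
We state the lemmas, derive the theorem, and then prove the lemmas.

\begin{lemma}[Weights]\label{lem:weights}
The constants can be chosen so that eventually:
\begin{enumerate}
\item[(i)] $\sum(p+1)w_{n,p}\le n^{-5}W_n$, where the sum is over $p\notin[\tilde p,p_1]\cup[\gamma_0m,\gamma_1m]$;
\item[(ii)] $b_0\le b_{n,p}\le Cn$ for all $p$, $b_{n,p}\ge cn$ for small $p$, and $b_{n,p}\le C$ for large $p$;
\item[(iii)] $\log\Ws_n=-\eta\tilde S_n+O(\log n)$;
\item[(iv)] $F_n(\eta)=\frac n2\{(\eta-q)\log n+h(\eta)\}+O(n^{2/3})$, where $h$ is a nonrandom Lipschitz function and $c_*:=-h(q)>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Increments]\label{lem:incr}
Eventually:
\begin{enumerate}
\item[(i)] $F_n'(\eta)=\frac n2\log n+O(n)$;
\item[(ii)] $F_{n+1}(\eta)-F_n(\eta)\le C\log n$;
\item[(iii)] $F_{n+1}(\eta)-F_n(\eta)=\frac\eta2\log n+O(1)$ if $Z_{n+1}$ is easy.
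\end{enumerate}
\end{lemma}

\begin{lemma}[Losses]\label{lem:loss}
Parts (i) and (ii) hold for both versions, and part (iii) for the $R$-version.
\begin{enumerate}
\item[(i)] Eventually, if $Z_{n+1}$ is easy, then $-\frac12\log n-C\le r_n(\eta)\le C$. If also $F_n(\eta)\ge2\log n$, then $r_n(\eta)\le-\frac12\log n+C$.
\item[(ii)] There is a constant $M$ such that, for every $n_0$, eventually the following holds: if $F_i(\eta)\le-6\log i$ for all $n_0\le i<n$, then $|S_n(\eta)-\tilde S_n|\le M\log n$.
\item[(iii)] The gap $g_n(\eta)=r_n(\eta)+\eta^{-1}\log(W_{n+1}/W_n)$ is nonnegative. Eventually, if $Z_{n+1}$ is hard and $F_n(\eta)\ge-\frac12\log n$, then $g_n(\eta)\ge cn\min\{1,\exp F_n(\eta)\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Risk]\label{lem:risk}
There is a $\delta>0$ such that eventually:
\begin{enumerate}
\item[(i)] $\cE_n(\eta)\le C(\log n)/n+C\min\{1,\exp(2F_n(\eta))\}$;
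\item[(ii)] if $F_n(\eta)\ge2\log n$, then $\Pi(p>qn\mid Z^n,\eta)\ge1-1/n$ and $\cE_n(\eta)\ge\delta$.
\end{enumerate}
\end{lemma}

\subsection{From the Lemmas to the Theorem}

\paragraph{The critical learning rate}
Let $u_n$ be the infimum of the $\eta\in[\eta_0,1]$ with $F_n(\eta)\ge-6\log n$, or $1$ if there are none. It is a function of $Z^n$. By Lemmas~\ref{lem:weights}(iv) and~\ref{lem:incr}(i), eventually $F_n$ is increasing, $F_n(u_n)=-6\log n$, and
\[
(u_n-q)\log n+h(u_n)=O(n^{-1/3}).
\]
Hence $u_n-q=(c_*+o(1))/\log n$. Subtracting these equations for $n$ and $n'\in[n,4n]$, and using that $h$ is Lipschitz, gives
\[
(u_n-u_{n'})(\log n+O(1))=(u_{n'}-q)\log(n'/n)+O(n^{-1/3}).
\]
Therefore
\begin{equation}\label{eq:drift}
u_n-u_{n'}=(c_*+o(1))\frac{\log(n'/n)}{\log^2n}+O(n^{-1/3})\qquad(n\le n'\le4n).
\end{equation}
By chaining \eqref{eq:drift} over ratios in $[2,4]$, we can fix a random finite $n_0$ such that
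\begin{equation}\label{eq:n0}
u_i>u_n\ \text{ for }n_0\le i\le n/2,\qquad u_i>q+\frac{c_*}{2\log i}\ \text{ for }i\ge n_0 .
\end{equation}
Lemma~\ref{lem:incr}(i),(ii) also give, eventually,
\begin{equation}\label{eq:step}
u_n-u_{n+1}\le C/n .
\end{equation}

\paragraph{A run of easy points causes a failure}
We claim that for every $A\ge0$ there is an integer $K$ such that eventually the following holds. \emph{If $Z_{n+1},\dots,Z_{n+K}$ are easy and some $\eta^*\in H_{n+K}$ satisfies}
\begin{equation}\label{eq:trap}
u_n-A/n\le\eta^*\le\min_{n_0\le i<n}u_i,
\end{equation}
\emph{then $n+K$ is a failure.}

Put $K_0=\lceil3(9+A)/\eta_0\rceil$ and $K_1=\lceil30/\eta_0\rceil$, and take $K>K_0+K_1+4M$. By Lemma~\ref{lem:incr}(iii), each point of the run increases $F$ by at least $(\eta_0/3)\log n$. By Lemma~\ref{lem:incr}(i), $F_n(\eta^*)\ge-(6+A)\log n$. Thus $F_{n+k}(\eta^*)\ge3\log n\ge2\log(n+k)$ for $K_0\le k\le K$. Apply Lemma~\ref{lem:loss}(ii) at time $n$, and Lemma~\ref{lem:loss}(i) during the run. This gives
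\begin{equation}\label{eq:winner}
S_{n+K}(\eta^*)\le\tilde S_n+\Bigl(M-\frac{K-K_0}2\Bigr)\log n+O(1).
\end{equation}

Now consider any $\eta$ with $F_{n+K}(\eta)<2\log(n+K)$. Then $\eta<\eta^*$, so $F_i(\eta)\le-6\log i$ for $n_0\le i<n$. Going backwards through the run, we also get $F_{n+k}(\eta)\le-7\log n\le-6\log(n+k)$ for $0\le k\le K-K_1$. So Lemma~\ref{lem:loss}(ii) applies at time $n+K-K_1$. Lemma~\ref{lem:loss}(i) bounds the last $K_1$ losses from below, and $\tilde S$ changes by $O(1)$ during the run. Hence
\[
S_{n+K}(\eta)\ge\tilde S_n-\Bigl(M+\frac{K_1}2\Bigr)\log n-O(1).
\]
This exceeds the right side of \eqref{eq:winner}, so $\eta$ is not selected. Lemma~\ref{lem:risk}(ii) now proves the claim.

\paragraph{Part (a)}
Call $n$ a \emph{record} if $u_n<u_i$ for all $n/2\le i<n$. This event is determined by $Z^n$. By \eqref{eq:n0}, a time $n\ge2n_0$ is a record exactly when $\tau_n=\min_{n_0\le i\le n}u_i$ is smaller than $\tau_{n-1}$. By \eqref{eq:drift} and \eqref{eq:n0},
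\[
\tau_N\ge u_N-O(N^{-1/3}),\qquad\tau_{\lfloor3N/2\rfloor}\le u_N-c/\log^2N .
\]
By \eqref{eq:step}, $[N,3N/2]$ therefore contains at least $cN/\log^2N$ records. At each of them the mesh condition provides an $\eta^*$ satisfying \eqref{eq:trap}, with a fixed $A$. Consider the bounded variables
\[
\mathbf 1\{n\text{ is a record}\}\,\bigl(\mathbf 1\{Z_{n+1},\dots,Z_{n+K}\text{ are easy}\}-(1-q)^K\bigr).
\]
Along each residue class modulo $K$ they are martingale differences. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, their sum over $[N,3N/2]$ is almost surely $O(\sqrt{N\log N})$. So a fraction $(1-q)^K+o(1)$ of these records is followed by $K$ easy points, and each of those yields a different failure in $[N,2N]$.

\paragraph{Part (b)}
Let $K$ correspond to $A=0$. Choose integers $N_k$, with $N_1$ large and $N_{k+1}\ge N_k^4+K$, and points
\[
\eta_k\in H_{N_k}\cap\Bigl[q+\frac{c_*}{3\log N_k},\ q+\frac{c_*}{2\log N_k}\Bigr].
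\]
Let $T_k$ be the first $n>N_k$ with $u_n<\eta_k$, truncated at $N_k^4$. For large $k$ we have $u_{N_k^4}<\eta_k$, and by \eqref{eq:n0} $u_i>\eta_k$ for $n_0\le i\le N_k$. So \eqref{eq:trap} holds with $n=T_k$ and $\eta^*=\eta_k$. The $T_k$ are stopping times with $T_k+K\le N_{k+1}$. Hence the events that $Z_{T_k+1},\dots,Z_{T_k+K}$ are easy are independent, each with probability $(1-q)^K$. Almost surely infinitely many of them occur.

\paragraph{Part (c)}
We first show that eventually
\begin{equation}\label{eq:exclude}
F_i(\hat\eta_n)<-\tfrac12\log i\quad\text{whenever }n/2\le i<n\text{ and }Z_{i+1}\text{ is hard}.
\end{equation}
By telescoping and Lemma~\ref{lem:weights}(i),(iii),
\[
S_n(\eta)\ge\tilde S_n+\sum_{j=i_0}^{n-1}g_j(\eta)-\frac{\max\{F_n(\eta),0\}}{\eta_0}-C\log n .
\]
Suppose that $F_i(\eta)\ge-\frac12\log i$ for some $i$ as in \eqref{eq:exclude}. There are two cases. If $F_n(\eta)\le n^{1/3}$, we use that $g_i(\eta)\ge c\sqrt n$. If $F_n(\eta)>n^{1/3}$, then $F_j(\eta)\ge0$ for $n-n^{1/4}\le j\le n$, by Lemma~\ref{lem:incr}(ii). By Hoeffding's inequality and Borel--Cantelli, this stretch eventually contains at least $cn^{1/4}$ hard points. So the gaps sum to at least $cn^{5/4}$, while $F_n(\eta)\le Cn\log n$. In both cases $S_n(\eta)\ge\tilde S_n+c\sqrt n$. But $S_n(\eta_0)\le\tilde S_n+M\log n$ by Lemma~\ref{lem:loss}(ii), so $\eta$ is not selected. This proves \eqref{eq:exclude}.

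Call $n$ \emph{exceptional} if $F_n(\hat\eta_n)\ge-\frac14\log n$. By Lemma~\ref{lem:risk}(i), it suffices to count exceptional times. Let $u_n'$ solve $F_n(u'_n)=-\frac12\log n$. By Lemma~\ref{lem:incr}, $u'_n=u_n+O(1/n)$, each easy point decreases $u_n'$ by at least $c/n$, and $\hat\eta_n\ge u_n'+c/n$ at exceptional times.

Let $n<n'$ be exceptional times in $[N,2N]$. We claim that $u'_{n'}\le u'_n-c/N$. This is clear if $Z_{n+1},\dots,Z_{n'}$ are all easy. Otherwise let $Z_{i+1}$ be the first hard point among them. Then \eqref{eq:exclude} gives
\[
u'_{n'}+c/N\le\hat\eta_{n'}<u'_i\le u'_n,
\]
as claimed. By \eqref{eq:drift}, the range of $u'_n$ on $[N,2N]$ has length $O(1/\log^2N)$. So there are $O(N/\log^2N)$ exceptional times.

\paragraph{Part (d)}
For $\eta\le q$ we eventually have $F_n(\eta)\le F_n(q)\le-cn$, and Lemma~\ref{lem:risk}(i) applies. A fixed $\eta>q$ has $F_i(\eta)>0$ for all large $i$. By \eqref{eq:exclude}, the $R$-version selects it only finitely often. \qed

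\subsection{Proofs of the Lemmas}\label{app:lemmas}
We use two standard bounds, valid for all $t>0$.
\begin{itemize}
\item $P(|\chi^2_k-k|>2\sqrt{kt}+2t)\le2\exp(-t)$ \citep[Lemma 1]{LM00}.
\item The $\min\{m,p\}$ singular values of an $m\times p$ standard Gaussian matrix lie between $|\sqrt p-\sqrt m|-t$ and $\sqrt p+\sqrt m+t$, except with probability $2\exp(-t^2/2)$ \citep[Theorem II.13]{DS01}.
\end{itemize}
We apply them conditionally on which points are hard, to quantities that do not involve $\eta$. For polynomially many chi-square variables we take $t$ to be a large multiple of $\log n$, and for singular values a small multiple of $\sqrt{\max\{m,p\}}$. Union bounds and Borel--Cantelli then give eventual statements. In particular, eventually
\begin{equation}\label{eq:basic}
\begin{gathered}
m=qn+O(\sqrt{n\log n}),\qquad\sum_{i\le n}\epsilon_i^2=\tilde\sigma^2n+O(\sqrt{n\log n}),\qquad\|Y^n\|^2\le Cn,\\
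Y_{n+1}^2+\sum_{j\le p}X_{n+1,j}^2\le C(p+\log n)\quad\text{for all }p,
\end{gathered}
\end{equation}
where the first bound is Hoeffding's and the last uses $t=p+3\log n$. Directly from the definitions, $b_{n,p}$ is nonincreasing in $p$, and
\begin{equation}\label{eq:crude}
b_0\le b_{n,p}\le b_0+\|Y^n\|^2/2,\qquad\|\bar\beta_{n,p}\|^2\le2b_{n,p},\qquad\lambda\le\|x\|^2 .
\end{equation}

\paragraph{The criterion is well defined}
Fix $n\ge i_0$ and let $p\to\infty$. In this paragraph only, constants may depend on $n$ and on the data. The Gram matrix of two hard points, divided by $p$, tends to the identity. So $D_{n,p}\ge cp^2$ and $w_{n,p}\le C\pi(p)/p$. By \eqref{eq:crude}, $R_{n,p}$ and $x\bar\beta_{n,p}$ are $O(p)$. Hence the series that define $r_n(\eta)$ converge uniformly on $[\eta_0,1]$, and $r_n$ is finite and continuous. In particular, any fixed number of initial terms of $S_n$ is bounded uniformly in $\eta$.

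\paragraph{Proof of Lemma~\ref{lem:weights}}
We drop the index $n$. Let $G_p$ be the $m\times p$ matrix of covariates $1,\dots,p$ at the hard points, and let $y,\epsilon\in\mathbb R^m$ be the responses and errors there. The easy points only add $\eta(n-m)\beta_0^2$ to the quadratic form that defines $b_p$. With $\kappa=1/(1+\eta(n-m))\asymp1/n$, the usual determinant and ridge identities give
\begin{equation}\label{eq:dual}
D_p=\kappa^{-1}\det A_p,\qquad b_p=b_0+\frac\eta2y^TA_p^{-1}y,\qquad A_p=I_m+\eta\kappa\mathbf 1\mathbf 1^T+\eta G_pG_p^T .
\end{equation}
The rank-one term has bounded norm.

\emph{Step 1: $\gamma=p/m$ in a fixed compact subset of $(1,\infty)$.}
Write $G=G_p$. The eigenvalues of $GG^T$ are of order $n$, so $\eta GG^T\preceq A_p\preceq(1+C/n)\eta GG^T$. By Gram--Schmidt, $\det GG^T$ is a product of independent variables $\chi^2_{p-j}$, $0\le j<m$. Each equals $(p-j)(1+O(\sqrt{(\log n)/n}))$. Therefore
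\begin{equation}\label{eq:Dlarge}
\log D_p=m\log(\eta m)+mL(\gamma)+O(\sqrt{n\log n}),\qquad L(\gamma)=\int_0^1\log(\gamma-s)\,ds .
\end{equation}
Next substitute $y=G\beta^*+\epsilon$ in $y^T(GG^T)^{-1}y$. By rotation invariance,
\[
\frac{\|\epsilon\|^2}{\epsilon^T(GG^T)^{-1}\epsilon}\sim\chi^2_{p-m+1},\qquad
\beta^{*T}G^T(GG^T)^{-1}G\beta^*\sim\|\beta^*\|^2\frac{\chi^2_m}{\chi^2_m+\chi^2_{p-m}} .
\]
Given $G$, the cross term is centered normal with variance $O(1/n)$. Hence
\begin{equation}\label{eq:blarge}
b_p=b(\gamma)+O\bigl(\sqrt{(\log n)/n}\bigr),\qquad b(\gamma)=b_0+\frac{\sigma_0^2}{2(\gamma-1)}+\frac{\|\beta^*\|^2}{2\gamma}.
\end{equation}
In particular, $D_{2m}\le(Cm)^m$ and $b_{2m}\le C$.

\emph{Step 2: $p\le m/2$.}
The singular values of $G_p$ are of order $\sqrt n$, so $(cn)^{p+1}\le D_p\le(Cn)^{p+1}$. For any $p$, $2(b_p-b_0)/\eta$ is at least the squared distance from $y$ to the span of $\mathbf 1$ and the columns of $G_p$. For $\tilde p\le p<m-1$, this squared distance has law $\sigma_0^2\chi^2_{m-p-1}$, and it falls short of $\|\epsilon\|^2$ by a $\sigma_0^2\chi^2_{p+1}$ variable. The first description gives
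\begin{equation}\label{eq:resid}
b_p\ge c(m-p)\qquad\text{for }\tilde p\le p\le m-m/\log m .
\end{equation}
The second, together with the choice $\beta=\tilde\beta$ in the definition of $b_p$, gives
\begin{equation}\label{eq:bsmall}
\eta\|\epsilon\|^2/2-C(p+\log n)\le b_p\le\eta\|\epsilon\|^2/2+C\qquad\text{for }\tilde p\le p\le m/2 .
\end{equation}
In this range, then, $a_n\log(b_{\tilde p}/b_p)\le C(p+\log n)$, and $w_p/w_{\tilde p}\le n^C(C/n)^{p/2}$. For a large enough constant $p_1$ we get
\[
\sum_{p_1<p\le m/2}(p+1)w_p\le n^{-6}w_{\tilde p}.
\]
For $p<\tilde p$, the squared distance is at least a $(\sigma_0^2+(\beta^*_{\tilde p})^2)\chi^2_{m-\tilde p}$ variable. So $b_p\ge(1+c)b_{\tilde p}$, and $w_p/w_{\tilde p}$ is exponentially small.

\emph{Step 3: $p>m/2$.}
Put $k=\min\{p,m\}$ and $l=\max\{p,m\}$. We claim that $D_p\ge(cl)^k$. For $p\ge4m$ this follows from the singular value bound, whose failure probabilities are summable over $p$ and $n$. For $p<4m$ we have $D_p\ge\eta^k\Delta$, where $\Delta$ is a product of independent variables $\chi^2_{l-j}$, $0\le j<k$. We have $\E(\chi^2_\nu)^{-1/4}\le C\nu^{-1/4}$ for all $\nu\ge1$, and $\prod_{j<k}(l-j)\ge(l/3)^k$. So $\E\Delta^{-1/4}\le C^kl^{-k/4}$, and Markov's inequality gives $P(\Delta\le(cl)^k)\le2^{-k}$ for small $c$. This proves the claim.

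Let $\gamma_0=1+\alpha$, where $\alpha\in(0,\eta_0/2)$ is chosen below. We treat three ranges.
\begin{itemize}
\item For $m/2<p\le(1-\alpha)m$, \eqref{eq:resid} gives $w_p/w_{\tilde p}\le(C/\alpha)^n(cm)^{-m/4}\le2^{-n}$ for large $n$.
\item For $(1-\alpha)m<p<\gamma_0m$, put $j=\max\{m-p,0\}$. Then
\[
w_p/w_{2m}\le C^n\,m^{j/2}\,b_p^{-a_n},
\]
where $C$ does not depend on $\alpha$. By monotonicity and \eqref{eq:blarge}, eventually $b_p\ge\sigma_0^2/(3\alpha)$. If $j\le m/\log m$, then $m^{j/2}\le2^n$, so the ratio is at most $2^{-n}$ once $\alpha$ is a small enough constant. If $j>m/\log m$, then by \eqref{eq:resid} the ratio is at most $C^nm^{\alpha n/2}(cm/\log m)^{-\eta_0n/2}$, which is at most $2^{-n}$ for large $n$.
\item For $p>\gamma_1m$ we have $w_p/w_{2m}\le\pi(p)C^n(m/p)^{m/2}$. For a large enough constant $\gamma_1$ this gives
\begin{equation}\label{eq:tail}
\sum_{p>\gamma_1m}(p+1)w_p\le2^{-n}w_{2m}.
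\end{equation}
\end{itemize}
Together with Step 2, this proves (i). Part (ii) follows from \eqref{eq:crude}, \eqref{eq:resid}, \eqref{eq:blarge} and monotonicity.

\emph{Step 4: parts (iii) and (iv).}
Let $\hat\sigma^2=\|\epsilon\|^2/n$. For small $p$, \eqref{eq:w}, \eqref{eq:bsmall} and Stirling's formula give
\[
\log w_p=-\frac{\eta n}2\bigl(\log(2\pi\hat\sigma^2)+1\bigr)+O(\log n).
\]
Also $\tilde S_n=\frac n2(\log(2\pi\tilde\sigma^2)+\hat\sigma^2/\tilde\sigma^2)=\frac n2(\log(2\pi\hat\sigma^2)+1)+O(n(\hat\sigma^2-\tilde\sigma^2)^2)$. With \eqref{eq:basic}, this proves (iii).

By \eqref{eq:tail}, $\log\Wl_n$ is within $O(\log n)$ of the maximum of $\log w_p$ over $\gamma_0m\le p\le\gamma_1m$. Insert \eqref{eq:Dlarge}, \eqref{eq:blarge}, \eqref{eq:bsmall} and \eqref{eq:basic} into \eqref{eq:w}. This gives the expansion in (iv), with
\[
h(\eta)=(\eta-q)\log(\eta q)-\min_{\gamma_0\le\gamma\le\gamma_1}\Bigl\{qL(\gamma)+\eta\log\frac{2b(\gamma)}{\sigma_0^2}\Bigr\}.
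\]
This function is Lipschitz on $[\eta_0,1]$. Finally $L(\gamma)>\log(\gamma-1)$ and $2b(\gamma)/\sigma_0^2>1/(\gamma-1)$, so $h(q)<0$. \qed

\paragraph{Proof of Lemma~\ref{lem:incr}}
We have $0\le\partial_\eta\log D_{n,p}\le n/\eta$, since $\X$ has rank at most $n$. Also $\partial_\eta b_{n,p}=\frac12\|Y^n-\X\bar\beta_{n,p}\|^2\in[0,b_{n,p}/\eta]$. Hence, uniformly in $p$,
\[
\partial_\eta\log\bigl(D_{n,p}^{-1/2}b_{n,p}^{-a_n}\bigr)=-\frac n2\log b_{n,p}+O(n).
\]
The derivative $F_n'$ is a weighted average of this quantity over large $p$, minus one over small $p$. So (i) follows from Lemma~\ref{lem:weights}(ii).

From now on we use that $\psi(a)=\log a+O(1/a)$ and $\log\Gamma(a+\eta/2)-\log\Gamma(a)=\frac\eta2\log a+O(1/a)$. By \eqref{eq:mu}, $\mu_{n,p}\ge-\frac12\log n-C$ for all $p$. For small $p$ we have $\X^T\X/n\to\operatorname{diag}(1,q,\dots,q)$, so $\|\Sigma_{n,p}\|\le C/n$ and $\|\bar\beta_{n,p}\|\le C$. By \eqref{eq:basic}, $\lambda$ and $e^2$ are then $O(\log n)$, and $\mu_{n,p}\le C\log n$. The set of large orders can only shrink from time $n$ to time $n+1$. This proves (ii).

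If $Z_{n+1}$ is easy, then $m$ does not change, $\lambda\le1$, and $-e$ is the intercept of $\bar\beta_{n,p}$. The residuals at the earlier easy points show that $\eta(n-m)e^2\le2b_{n,p}$. So for all $p$,
\begin{equation}\label{eq:easy}
e^2\le\frac{Cb_{n,p}}n,\qquad\mu_{n,p}=\frac12\log\frac{b_{n,p}}n+O(1),\qquad R_{n,p}=\frac12\log\frac{b_{n,p}}n+O(1).
\end{equation}
With Lemma~\ref{lem:weights}(ii), this proves (iii). \qed

\paragraph{Proof of Lemma~\ref{lem:loss}}
\emph{Part (i).} If $F_n(\eta)\ge2\log n$, then the large orders have posterior mass at least $1-2n^{-2}$. So for the $R$-version the claims follow from \eqref{eq:easy} and Lemma~\ref{lem:weights}(ii). For the $I$-version, let $\bar\sigma^2$ be the posterior average of $b_{n,p}/(a_n-1)$. By \eqref{eq:easy} and Jensen's inequality, the squared prediction error is at most $C\bar\sigma^2$. Hence $r_n(\eta)=\frac12\log\bar\sigma^2+O(1)$. We always have $c/n\le\bar\sigma^2\le C$, and $\bar\sigma^2\le C/n$ if $F_n(\eta)\ge2\log n$.

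\emph{Part (ii).} Define
\begin{gather*}
\xi_i=(\epsilon_iX_{i0},\dots,\epsilon_iX_{ip_1},\ \epsilon_i^2-\tilde\sigma^2),\qquad
V_n=1+\frac1n\Bigl\|\sum_{i\le n}\xi_i\Bigr\|^2,\\
\zeta_n=Y_{n+1}^2+\sum_{j=0}^{p_1}X_{n+1,j}^2\ge1,\qquad Q_n=\zeta_n^2V_n .
\end{gather*}
The $\xi_i$ are i.i.d., centered, and have all moments. Eventually $V_n$ and $\zeta_n$ are $O(\log n)$, by the law of the iterated logarithm and \eqref{eq:basic}. We show that eventually
\begin{equation}\label{eq:onestep}
F_n(\eta)\le-6\log n\quad\Longrightarrow\quad\Bigl|r_n(\eta)+\frac1\eta\log\frac{\Ws_{n+1}}{\Ws_n}\Bigr|\le\frac{CQ_n}n .
\end{equation}

Under this hypothesis, Lemma~\ref{lem:weights}(i) shows that $\sum(p+1)w_{n,p}\le Cn^{-5}W_n$, where the sum is over all orders that are not small. By \eqref{eq:basic} and \eqref{eq:crude}, each of $|R_{n,p}|$, $|x\bar\beta_{n,p}|$ and $b_{n,p}/(a_n-1)$ is at most $n^2(p+1)$. So conditioning the posterior on the small orders changes the $R$-loss, the predicted mean and $\bar\sigma^2$ by $O(n^{-3})$.

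For small $p$ put $\theta_p=(\bar\beta_{n,p},b_{n,p}/a_n)$. With $\epsilon^n$ the vector of all $n$ errors,
\begin{align*}
\bar\beta_{n,p}-\tilde\beta&=\Sigma_{n,p}(\eta\X^T\epsilon^n-\tilde\beta),\\
2(b_{n,p}-b_0)&=\eta\|\epsilon^n\|^2+\|\tilde\beta\|^2-(\bar\beta_{n,p}-\tilde\beta)^T\Sigma_{n,p}^{-1}(\bar\beta_{n,p}-\tilde\beta).
\end{align*}
The eigenvalues of $\Sigma_{n,p}$ are of order $1/n$. Hence, whatever the value of $F_n(\eta)$,
\begin{equation}\label{eq:param}
\|\theta_p-\tilde\theta\|^2\le CV_n/n,\qquad\text{where }\tilde\theta=(\tilde\beta,\tilde\sigma^2).
\end{equation}
Moreover $\lambda\le C\zeta_n/n$ and $e^2\le C\zeta_n$. By \eqref{eq:R} and \eqref{eq:mu}, both $R_{n,p}$ and $\mu_{n,p}$ therefore equal $\ell_{\theta_p}(Z_{n+1})+O(\zeta_n^2/n)$.

Near $\tilde\theta$, the first and second derivatives of $\theta\mapsto\ell_\theta(Z_{n+1})$ are $O(\zeta_n)$. Put $t_p=\nabla\ell_{\tilde\theta}(Z_{n+1})\cdot(\theta_p-\tilde\theta)$, so that $t_p^2\le CQ_n/n=o(1)$, and put $\nu_p=w_{n,p}/\Ws_n$. By Taylor expansion, each of
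\[
\sum_p\nu_pR_{n,p},\qquad\ell_{\sum_p\nu_p\theta_p}(Z_{n+1}),\qquad-\frac1\eta\log\sum_p\nu_p\exp(-\eta\mu_{n,p})
\]
equals $\ell_{\tilde\theta}(Z_{n+1})+\sum_p\nu_pt_p+O(Q_n/n)$, with sums over small $p$. Up to $O(\zeta_n/n)$, the first is the $R$-loss and the second is the $I$-loss. The third is $-\eta^{-1}\log(\Ws_{n+1}/\Ws_n)$. This proves \eqref{eq:onestep}.

The $Q_i$ have bounded second moments. For $i<j$, conditioning on $Z^{i+1}$ gives
\[
\operatorname{Cov}(Q_i,Q_j)=\frac{\E\zeta_1^2}j\operatorname{Cov}\Bigl(Q_i,\Bigl\|\sum_{k\le i+1}\xi_k\Bigr\|^2\Bigr)=O(i/j).
\]
So $\sum_{i\le n}Q_i/i$ has mean and variance $O(\log n)$. Chebyshev's inequality along $n=2^{k^2}$, Borel--Cantelli and monotonicity show that this sum is eventually at most $C\log n$. Now sum \eqref{eq:onestep} and use Lemma~\ref{lem:weights}(iii). The finitely many initial terms are bounded uniformly in $\eta$, so they are eventually smaller than $\log n$.

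\emph{Part (iii).} By Jensen's inequality, $R_{n,p}\ge\mu_{n,p}$ for every $p$, and
\[
g_n(\eta)\ge\sum_p\frac{w_{n,p}}{W_n}(R_{n,p}-\mu_{n,p})\ge0 .
\]
Let $Z_{n+1}$ be hard and $\gamma_0m\le p\le\gamma_1m$. The matrix $\Sigma_{n,p}$ is the identity on the space $\{(0,\beta):G_p\beta=0\}$, which has dimension $p-m$. So $\lambda$ is at least a $\chi^2_{p-m}$ variable that does not depend on $\eta$, and eventually $\lambda\ge cn$. Then $(a+\eta/2)/(1+\eta\lambda)\le a$, so the last term of \eqref{eq:mu} is at most the last term of \eqref{eq:R}. Hence
\[
R_{n,p}-\mu_{n,p}\ge\frac\lambda2-\frac{\log(1+\eta\lambda)}{2\eta}-C\ge cn .
\]
If $F_n(\eta)\ge-\frac12\log n$, these orders have posterior mass at least $\frac14\min\{1,\exp F_n(\eta)\}$, by Lemma~\ref{lem:weights}(i). \qed

\paragraph{Proof of Lemma~\ref{lem:risk}}
By \eqref{eq:risk}, $q\|\bar\beta-\tilde\beta\|^2\le\cE_n(\eta)\le\|\bar\beta-\tilde\beta\|^2$. By \eqref{eq:param} and \eqref{eq:crude}, $\|\bar\beta_{n,p}-\tilde\beta\|^2$ is $O((\log n)/n)$ for small $p$, $O(1)$ for large $p$, and $O(n)$ for all $p$. With Lemma~\ref{lem:weights}(i), this gives (i).

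If $F_n(\eta)\ge2\log n$, the orders in $[\gamma_0m,\gamma_1m]$ have mass at least $1-2n^{-2}$, and eventually $\gamma_0m>qn$. Let $\beta^\circ$ be the posterior mean conditional on these orders. Then $\|\bar\beta-\beta^\circ\|=o(1)$. Let $\X$ be the design matrix of order $\lfloor\gamma_1m\rfloor$, which has norm at most $C\sqrt n$. By convexity and Lemma~\ref{lem:weights}(ii), $\|Y^n-\X\beta^\circ\|\le C$. Therefore
\[
C\sqrt n\,\|\beta^\circ-\tilde\beta\|\ge\|\X(\beta^\circ-\tilde\beta)\|\ge\|\epsilon^n\|-C\ge c\sqrt n,
\]
which proves (ii). \qed

\section{Bounded Density Ratios}

\subsection{The Construction (proof of Theorem~\ref{thm:bounded})}
We may assume that $\omega(N)\le\log N$ for large $N$.

\paragraph{Three generating functions}
For a small rational $t>0$, define
\begin{gather*}
M_\sD(z)=\frac1{15}\sum_{j=-7}^7z^j,\qquad M_\sG(z)=M_\sD(z)-t(z-1)^2(z-2)^2,\\
M_\sB(z)=(1+t)M_\sG(z)-t(8z-7)(z-2)^6 .
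\end{gather*}
The letters stand for decoy, good and bad. Fix $t$ so small that in each of the three, the coefficients of $z^{-7},\dots,z^7$ are positive. All three equal $1$ at $z=1$, so they are generating functions of distributions on $\{-7,\dots,7\}$ with rational probabilities. Their means are $0$, $0$ and $-2t$. For $z=4^\eta$ and $0<\eta\le1$, there are constants $c_1,C_1>0$ with
\begin{equation}\label{eq:mgf}
\begin{gathered}
\log M_\sD(z)\ge c_1\eta^2,\qquad\log\frac{M_\sD(z)}{M_\sG(z)}\ge c_1\eta^2(\eta-\tfrac12)^2,\\
1-C_1(\eta-\tfrac12)^6\le\frac{M_\sB(z)}{(1+t)M_\sG(z)}\le1 .
\end{gathered}
\end{equation}
Also $M_\sG(2)=M_\sD(2)>1$. Finally $M_\sG(4)<4^8/45<25\cdot2^6$, which gives
\begin{equation}\label{eq:atone}
M_\sB(4)<M_\sG(4).
\end{equation}

\paragraph{The truth and the densities}
Let $d$ be a common denominator of all the coefficients. Under $P^*$, $X$ is uniform on $[0,1)$, and $Y$ is independent of $X$ and uniform on the cyclic group $\mathbb Z_d$. For each type $\sT\in\{\sD,\sG,\sB\}$, fix $g_\sT:\mathbb Z_d\to\{-7,\dots,7\}$ with $\E z^{g_\sT(Y)}=M_\sT(z)$.

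The model uses the outcome space $\mathbb Z_d\cup\{*\}$. Each $\theta$ is described by a function $U_\theta$ with values in $[-8\log4,7\log4]$, through
\[
f_\theta(y\mid x)=4^{-8}d^{-1}\exp U_\theta(x,y)\qquad(y\in\mathbb Z_d).
\]
The remaining mass, which is at least $3/4$, goes to $*$. All density ratios are then at most $v=4^{15}$. We let $U_{\tilde\theta}=0$, and we include one element $\theta_0$ with $U_{\theta_0}=-1$.

A \emph{class} of type $\sT$, with offset $\rho\in(0,1]$ and $l$ cells, has one element for each map $\varphi:\{0,\dots,l-1\}\to\mathbb Z_d$, namely
\[
U_\varphi(x,y)=g_\sT\bigl(y+\varphi(\lfloor lx\rfloor)\bigr)\log4-\rho .
\]
Each element has excess log-risk $\rho$ if $\sT\in\{\sD,\sG\}$, and $\rho+\delta$ if $\sT=\sB$, where $\delta=2t\log4$. So $\tilde\theta$ is the unique optimum.

\paragraph{The prior}
We use unnormalized masses: $1$ for $\tilde\theta$ and $1/2$ for $\theta_0$. Stage $k\ge1$ has a time scale $N_k>N_{k-1}$, where $N_0=0$, and a mass $\varepsilon_k=8^{-k}4^{-16N_{k-1}}$. It adds three classes, each with its mass spread uniformly:
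\[
\begin{array}{c|ccc}
\text{class}&\sG_k&\sD_k&\sB_k\\\hline
\text{offset}&N_k^{-1}&N_k^{-1}+N_k^{-1/2}&N_k^{-1}\\
\text{mass}&\varepsilon_k&\varepsilon_k&\varepsilon_k(1+t)^{-N_k}
\end{array}
\]
The total mass is less than $2$, so after normalization $\Pi(\{\tilde\theta\})\ge1/2$. The $N_k$ and the numbers of cells are chosen recursively below.

The \emph{weight} of $\theta$ at time $i$ is its mass times $\exp(\eta\sum_{j\le i}U_\theta(Z_j))$. We write $W_i(\mathcal C)$ for the total weight of a set $\mathcal C$, and $\Pi_i$ for $\Pi(\cdot\mid Z^i,\eta)$. Since $\tilde\theta$ always has weight $1$, we have $\Pi_i(\mathcal C)\le W_i(\mathcal C)$.

Let $\mathcal C$ be a class of type $\sT$ and offset $\rho$. If $X_1,\dots,X_i$ lie in distinct cells of $\mathcal C$, then averaging over $\varphi$ gives exactly
\begin{equation}\label{eq:exact}
W_i(\mathcal C)=W_0(\mathcal C)\,M_\sT(4^\eta)^ie^{-\eta\rho i}.
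\end{equation}
If $X_{i+1}$ lies in yet another cell, then the value of $\varphi$ there is uniform under $\Pi_i(\cdot\mid\mathcal C)$. So the mean of $-U_\theta(Z_{i+1})$ under $\Pi_i(\cdot\mid\mathcal C)$ equals the excess log-risk of the class.

\paragraph{The earlier stages}
Let $\mathcal O_k$ be the finite set consisting of $\theta_0$ and the stages before $k$. Its contribution to $S_n(\eta)-\tilde S_n$ is
\[
J_n(\eta)=-\sum_{i<n}\sum_{\theta\in\mathcal O_k}\Pi_i(\theta)U_\theta(Z_{i+1}).
\]
We claim that there is a constant $K_k$, \emph{not depending on the choices made at stages $k,k+1,\dots$}, such that with probability at least $1-2^{-k}$, for all $n$ and all $\eta\in(0,1]$,
\begin{equation}\label{eq:old}
W_n(\mathcal O_k)\le K_k,\qquad\frac{\min\{n,1/\eta\}}{8v}-K_k\le J_n(\eta)\le\frac{K_k}\eta .
\end{equation}

In the proof of this claim, constants may depend on $\mathcal O_k$ and $k$. For $\theta\in\mathcal O_k$ with excess log-risk $\rho_\theta>0$, write $-\sum_{j\le i}U_\theta(Z_j)=\rho_\theta i+E_i$. By Hoeffding's inequality, with probability at least $1-2^{-k}$ we have $|E_i|\le Ci^{2/3}$ for all $i$ and all $\theta\in\mathcal O_k$. On this event,
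\[
\Pi_i(\theta)\le W_i(\{\theta\})\le Ce^{-\eta\rho_\theta i/2},
\]
which gives the two upper bounds.

One observation changes $\Pi_i(\theta)$ by a factor of at most $v^\eta$. So $|\Pi_i(\theta)-\Pi_{i-1}(\theta)|\le v\eta\,\Pi_{i-1}(\theta)$, and summation by parts gives
\[
\Bigl|\sum_{i<n}\Pi_i(\theta)(E_{i+1}-E_i)\Bigr|\le Ce^{-\eta\rho_\theta n/2}n^{2/3}+C\eta\sum_{i<n}e^{-\eta\rho_\theta i/2}i^{2/3}\le C\min\{n,1/\eta\}^{2/3}.
\]
The remaining terms $\rho_\theta\Pi_i(\theta)$ of $J_n(\eta)$ are nonnegative. For $\theta_0$ and $i\le1/\eta$, each is at least $1/(4v)$. Thus $J_n(\eta)\ge s/(4v)-Cs^{2/3}$ with $s=\min\{n,1/\eta\}$, and \eqref{eq:old} follows.

\paragraph{Choosing stage $k$}
First choose $\Lambda\ge\max\{1,16/c_1\}$ with $\varepsilon_k\exp(c_1\Lambda^2/4)\ge K_k+2$. Then choose $N=N_k$ large enough, in terms of $k$, $\varepsilon_k$, $K_k$ and $\Lambda$, for the estimates below. Next choose, in this order and so that each event has probability at least $1-2^{-k}$:
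\begin{enumerate}
\item the number of cells of $\sB_k$, so that $X_1,\dots,X_{2N}$ lie in distinct cells;
\item a time $T_k\ge2N$, so that at $\eta=1$ we have $W_n(\sB_k)\le2^{-k}$ for all $n\ge T_k$ (possible by the strong law, as $\sB_k$ is finite and has positive excess log-risk);
\item the common number of cells of $\sG_k$ and $\sD_k$, so that $X_1,\dots,X_{T_k}$ lie in distinct cells.
\end{enumerate}
At $\eta=1$, the process $W_n(\sB_k)M_\sB(4)^{-n}e^{n/N}$ is a nonnegative martingale. By Ville's maximal inequality, with probability at least $1-2^{-k}$ it never exceeds $2^k$ times its initial value. By Borel--Cantelli, almost surely these four events and \eqref{eq:old} hold for all large $k$. We consider such a $k$ from now on.

\paragraph{Part (a)}
Take $\eta=1$. For $n\le T_k$, the martingale bound, \eqref{eq:atone} and \eqref{eq:exact} give
\[
W_n(\sB_k)\le2^k(1+t)^{-N}W_n(\sG_k)\le2^{-k}W_n(\sG_k).
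\]
With the choice of $T_k$, this shows that $\sup_n\Pi_n(\sB_k)\le2^{-k}$. For every $\varepsilon>0$ and $k_0$, the set $\Theta_\varepsilon\setminus\bigcup_{k\ge k_0}\sB_k$ is finite. Its posterior mass tends to zero by the strong law. Letting $k_0\to\infty$ proves (a).

\paragraph{Part (b)}
Put $w=\lceil\sqrt N/\omega(N)\rceil$, so that $\sqrt N/\log N\le w=o(\sqrt N)$. Let $\mathcal N$ be the union over $k$ of the integer intervals $[N+w,N+2w]$, and let $n$ lie in the $k$th of them. Up to time $2N$, all later stages together have weight at most $4^{14N}4^{-16N}=4^{-2N}$. So everything outside stage $k$ has weight at most $K_k+2$. By the remark after \eqref{eq:exact},
\begin{equation}\label{eq:decomp}
S_n(\eta)-\tilde S_n=J_n(\eta)+\frac1{\sqrt N}\sum_{i<n}\Pi_i(\sD_k)+\delta\sum_{i<n}\Pi_i(\sB_k)+O(1),
\end{equation}
uniformly in $\eta$. The $O(1)$ accounts for the common offset $1/N$ and for the later stages.

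At $\eta=1/2$, comparison with $\sG_k$ gives $\Pi_i(\sD_k)\le\exp(-i/(2\sqrt N))$ and $\Pi_i(\sB_k)\le\min\{1,(1+t)^{i-N}\}$. Therefore
\begin{equation}\label{eq:half}
S_n(1/2)-\tilde S_n\le2K_k+2\delta w+O(1).
\end{equation}
For fixed $K_k$, the right side is $o(\sqrt N)$. Now take any $\eta\in(0,1]$, put $z=4^\eta$, and distinguish three cases.

\emph{Case 1: $\eta\le\Lambda/\sqrt N$.} By \eqref{eq:old} and \eqref{eq:decomp},
\[
S_n(\eta)-\tilde S_n\ge\sqrt N/(8v\Lambda)-K_k-O(1).
\]
For large $N$ this exceeds \eqref{eq:half}.

\emph{Case 2: $\eta>\Lambda/\sqrt N$ and $\log(M_\sD(z)/M_\sG(z))\ge\eta/\sqrt N$.} For $N/2\le i\le N$, \eqref{eq:mgf} and \eqref{eq:exact} give $W_i(\sD_k)\ge W_i(\sG_k)\ge W_i(\sB_k)$ and
\[
W_i(\sD_k)\ge\varepsilon_k\exp\bigl(i(c_1\eta^2-2\eta/\sqrt N)\bigr)\ge\varepsilon_k\exp(c_1\Lambda^2/4)\ge K_k+2 .
\]
So $\Pi_i(\sD_k)\ge1/4$ for these $i$, and $S_n(\eta)-\tilde S_n\ge\sqrt N/8-K_k-O(1)$. This too exceeds \eqref{eq:half}.

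\emph{Case 3: all other $\eta$.} Now $W_n(\sD_k)\le W_n(\sG_k)$, and \eqref{eq:mgf} gives $c_1\eta(\eta-\frac12)^2<1/\sqrt N$. Since $\eta>16/(c_1\sqrt N)$, this forces $\eta>1/4$, and then $|\eta-\frac12|=O(N^{-1/4})$. For large $N$, \eqref{eq:mgf} yields
\[
\frac{W_n(\sB_k)}{W_n(\sG_k)}\ge(1+t)^{n-N}\bigl(1-O(N^{-3/2})\bigr)^n\ge\frac12(1+t)^w .
\]
Because $M_\sG(2)>1$, we also have $W_n(\sG_k)\ge K_k+2$ for large $N$. Hence $\Pi_n(\sB_k)\ge1-6(1+t)^{-w}\ge1-1/n$.

Every $\eta$ with $S_n(\eta)\le S_n(1/2)$ falls under Case 3, and $\sB_k\subseteq\Theta_\delta$. This proves (b). \qed

\subsection{The Upper Bound (proof of Proposition~\ref{prop:upper})}
Let $v$ bound the density ratios. Hoeffding's lemma gives $r_i(\eta)\le-\eta^{-1}\log(W_{i+1}/W_i)+\eta(\log v)^2/8$. Since $W_n\ge\Pi(\{\tilde\theta\})\exp(-\eta\tilde S_n)$, summing yields
\[
S_n(\eta)-\tilde S_n\le\frac1\eta\log\frac1{\Pi(\{\tilde\theta\})}+\frac{\eta n(\log v)^2}8 .
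\]
The set $H_n$ contains a point within a factor $2$ of $n^{-1/2}$. So $S_n(\hat\eta_n)-\tilde S_n\le C\sqrt n$.

For fixed $\eta$, the process $A_n(\eta)=S_n(\eta)-\tilde S_n-\sum_{i<n}\rho_i(\eta)$ is a martingale with increments bounded by $2\log v$, and $0\le\rho_i(\eta)\le\log v$. Considering the last time up to $N$ at which $\eta$ is selected, we get
\[
\sum_{n\le N:\ \hat\eta_n=\eta}\rho_n(\eta)\le C\sqrt N+\log v+\max_{n\le N}|A_n(\eta)| .
\]
By Doob's $L^2$ inequality, the right side has expectation $O(\sqrt N)$, uniformly in $\eta$. Summing over the $O(\log N)$ points of $\bigcup_{n\le N}H_n$ finishes the proof. \qed

\end{document}
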